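# Noise and Forward Differences for Repeated Square Roots and Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moré and Wild illustrate their theory of noisy derivatives with a program that takes $L$ square roots of $t$ and then squares $L+1$ times. They remark that the result is systematically too small. We find the limit law of this noise in $p$-bit binary arithmetic with rounding to nearest, when $t$ is uniform on a compact subinterval of $(1,\infty)$ and both $L$ and $p-L$ tend to infinity. The scaled noise is triangular with mean zero if $L-p/2\to-\infty$, and uniform and negative if $L-p/2\to+\infty$. At the transition its local mean is a coordinate of the Z-order space-filling curve. Under the same assumptions we find the asymptotic value of the least mean squared error of a forward difference with constant step, and its exact order for steps proportional to $t$. The latter is of smaller order than the lower bound of the stochastic noise model when $L-p/3\to+\infty$.

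## 1 Introduction

We study the function $f$ computed by the program

```
f = t;
for k = 1:L;   f = sqrt(f); end
for k = 1:L+1; f = f*f;     end
```

In exact arithmetic $f(t)=t^2$. Moré and Wild [10] use this program, adapted from Higham [4], as their first example of deterministic noise. With $L=30$ in double precision they observe that $f$ underestimates $t^2$ and that its errors are not independent. They also find that a difference parameter derived for independent noise works well. We ask why rounding to nearest gives errors of one sign, what the law of these errors is, and how accurate a forward difference of $f$ can be.

The usual approaches do not answer these questions. A bound on the noise, as in [12], ignores signs and correlations. Probabilistic rounding error analysis [5] assumes errors of mean zero. The theory in [10] assumes a smooth function plus independent and identically distributed noise of standard deviation $\varepsilon_f$. For the squared error

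$$\mathcal E(h)=\left(\frac{f(t+h)-f(t)}{h}-2t\right)^2$$

it predicts that, at every base point and for every step,

$$\mathrm E[\mathcal E(h)]=h^2+2\frac{\varepsilon_f^2}{h^2}\ \ge\ 2^{3/2}\varepsilon_f. \tag{1}$$

We make no statistical assumption on the rounding errors. The only random quantity is the base point $t$, which is uniform on a fixed compact interval $I\subset(1,\infty)$. For binary arithmetic with $p$ significant bits we set

$$\delta=2^{1-p},\qquad q=2^L\delta,\qquad \theta=\delta/q^2=2^{p-1-2L},$$

and we consider limits in which $L\to\infty$ and $p-L\to\infty$. The size of the noise is $q$, and its structure is governed by $\theta$.

Section 3 derives an explicit approximation to the noise and then its limit law. The scaled error $(f(t)-t^2)/(2qt^2)$ converges in distribution to $D-U$, where $U$ is uniform on $[0,1]$. If $\theta\to\infty$, then $D$ is an independent copy of $U$, and if $\theta\to0$, then $D=0$. If $\theta$ is constant, then $D$ is obtained by deleting every second binary digit from the fractional part of $\theta\log^2t$.

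Section 4 treats steps that do not depend on $t$. The equality in (1) is asymptotically correct for $q\ll h\ll1$, but with a noise level that depends on $h$ through a Takagi function. As a result, the variance that determines the best step drops by a factor of two as $L$ passes $p/3$.

Section 5 treats steps proportional to $t$, a common scaling in practice. Here the lower bound in (1) can fail. The least mean squared error has order $q$ up to $L=p/3$, order $q^{4/7}\delta^{2/7}$ from there to $L=4p/5$, and order $q^2$ afterwards.

Section 6 applies a nonasymptotic form of the analysis to the example in [10].

## 2 Background

Let $\mathrm{fl}$ denote rounding to the nearest $p$-bit binary number, with any fixed rule for ties and no overflow. For real $t>1$ the program computes

$$y_0=\mathrm{fl}(t),\qquad y_k=\mathrm{fl}\big(\sqrt{y_{k-1}}\big),\qquad z_L=y_L,\qquad z_{k-1}=\mathrm{fl}(z_k^2),\qquad f(t)=z_{-1}.$$

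Difference quotients are formed exactly from these values. We put $s=\log t$ and define the scaled noise $\xi$ by

$$f(t)=t^2e^{2q\xi(s)}.$$

The related quantity $\zeta=(f(t)-t^2)/(2qt^2)$ equals $(e^{2q\xi}-1)/(2q)$.

One rounding changes a logarithm by at most $\delta/2$. Summing geometric series gives

$$|2^k\log y_k-s|\le2^k\delta,\qquad |2^i\log z_i-2^k\log z_k|\le 2^{k-1}\delta\quad(-1\le i\le k\le L). \tag{2}$$

In particular, $|\xi|\le3/2$ and $\zeta=\xi+O(q)$. The function $f$ is nondecreasing and is determined by $y_L$. Thus it is a step function with $O(1/q)$ jumps on any fixed compact subinterval of $(1,\infty)$.

**Conventions.** All limits are along sequences with $L\to\infty$ and $p-L\to\infty$, so that $q\to0$ and $q\theta=2^{-L}\to0$. Estimates with unspecified constants are asserted for $L$ and $p-L$ sufficiently large. These constants depend only on $I$, and $A\asymp B$ means that $A/B$ lies between two positive constants.

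The variable $s$ has a density on $S=\log I$ that is bounded above and away from zero. Since all steps will be at most $t$, every evaluation has its logarithm in the interior of a fixed compact interval $S'\subset(0,\infty)$.

We write $\{x\}$ for the fractional part, $\|x\|$ for the distance to the nearest integer, and $d(x)=\lfloor2\{x\}\rfloor$ for the first binary digit of $\{x\}$. Two classical functions will appear:

$$Z(x)=\sum_{j\ge0}2^{-j-1}d(4^jx),\qquad T(x)=\sum_{j\ge0}4^{-j}\|4^jx\|.$$

The function $Z$ maps $0.x_1x_2x_3\ldots$ to $0.x_1x_3x_5\ldots$. It is a coordinate of the Z-order curve, the digit-splitting map behind Lebesgue's space-filling curve [11]. Its essential oscillation on a dyadic interval of length $4^{-j}$ is $2^{-j}$, so it is nowhere differentiable. The function $T$ is the Takagi–van der Waerden function in base 4; see [1]. It is continuous and periodic, with $T(0)=0$ and mean $1/3$.

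## 3 The Distribution of the Noise

The roundings that matter occur near 1, where the floating-point numbers have the form $1+n\delta$. In this coordinate the exact $k$th iterated root is

$$\nu_k(s)=\big(e^{s/2^k}-1\big)/\delta,$$

and $\nu_{k-1}=2\nu_k+\delta\nu_k^2$. Set $\nu=\nu_L$ and $a_j=\delta\nu_{L-j}^2$, and define

$$B_J=\sum_{j=0}^{J-1}2^{-j-1}\{a_j\},\qquad D_J=\sum_{j=0}^{J-1}2^{-j-1}d(a_j),\qquad \Phi_J=\nu+B_J.$$

We call $s>0$ a *break point of level $j$* if $2a_j(s)$ is an integer.

**Lemma 3.1** *Assume that $0\le J\le L$, that $2q<s<2^{L-J}\log2-2q$, and that no break point of level less than $J$ is within $2q$ of $s$. Then $n=(y_L-1)/\delta$ is an integer, and there is a $u\in[0,1-2^{-J}]$ such that*

$$|\Phi_J(s)-n-u|\le2^{1-J},\qquad |\xi(s)-D_J(s)+u|\le\tfrac32\,2^{-J}+(s+2q)2^{J-L}.$$

*Proof.* Let $L-J\le k\le L$. By (2), both $2^k\log y_k$ and $2^k\log z_k$ are within $3q/2$ of $s$. Hence $y_k$ and $z_k$ lie in $(1,2)$, and

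$$y_k=1+n_k\delta,\qquad z_k=1+m_k\delta$$

for positive integers $n_k$ and $m_k$. Moving $y_k$ by $\delta/2$ changes its logarithm by at most $\delta/2$. Thus each of $n_k\pm\frac12$ and $m_k$ is the value of $\nu_k$ at a point within $3q/2$ of $s$.

Now let $k=L-j$ with $j<J$. By the assumption on break points, $\delta(n_k\pm\frac12)^2$ and $\delta m_k^2$ lie in the same component of $\mathbb R\setminus\frac12\mathbb Z$ as $a_j=a_j(s)$. The inequality $|\sqrt{y_{k-1}}-y_k|\le\delta/2$ reads

$$2n_k-1+\delta(n_k-\tfrac12)^2\le n_{k-1}\le2n_k+1+\delta(n_k+\tfrac12)^2,$$

while $m_{k-1}$ is the integer nearest to $2m_k+\delta m_k^2$. Therefore, for some $b_j\in\{0,1\}$,

$$n_{k-1}=2n_k+\lfloor a_j\rfloor+b_j,\qquad m_{k-1}=2m_k+\lfloor a_j\rfloor+d(a_j),\qquad \nu_{k-1}=2\nu_k+a_j.$$

Put $u=\sum_{j<J}2^{-j-1}b_j$. Subtracting these recurrences and using $m_L=n_L=n$, we find that at $k=L-J$

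$$2^{-J}(n_k-\nu_k)=n+u-\Phi_J,\qquad 2^{-J}(m_k-n_k)=D_J-u.$$

The first claim follows because (2) gives $|n_k-\nu_k|\le2$.

For the second claim, (2) shows that $q\xi$ differs from $2^k\log(z_k/y_k)$ by at most $\frac32 2^{-J}q$. By the mean value theorem,

$$2^k\log(z_k/y_k)=q(D_J-u)/\bar y$$

for some $\bar y$ between $y_k$ and $z_k$. Finally, $0\le1-1/\bar y\le\log\bar y\le(s+2q)2^{J-L}$. ■

We next show that Lemma 3.1 applies at most points. On $S'$ we have $a_j\asymp a_j'\asymp4^j\theta$, uniformly for $0\le j\le L$. Since $a_j$ is positive and increasing,

$$S'\text{ contains at most }C4^j\theta\text{ break points of level }j. \tag{3}$$

Between break points of level less than $J$,

$$\Phi_J'=q^{-1}\big(1+O(2^{J-L})\big). \tag{4}$$

Let $J\le L/2$. If Lemma 3.1 applies and $\|\Phi_J(s)\|>2^{1-J}$, then $n=\lfloor\Phi_J(s)\rfloor$, and hence

$$\xi=D_J-\{\Phi_J\}+O(2^{-J}). \tag{5}$$

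By (3) and (4), formula (5) holds outside a set of measure $O(2^{-J}+4^J2^{-L})$. The noise is therefore a rapid sawtooth added to a slower digit function. When the leading digits vanish, we obtain a one-sided bound with no exceptional set.

**Corollary 3.2** *If $L$ and $p-L$ are sufficiently large, then $f(t)\le t^2(1+C\delta^{1/2})$ for every $t\in I$.*

*Proof.* Since $q\theta^{1/2}=\delta^{1/2}$, it suffices to show that $\xi\le C\theta^{1/2}$. Choose $C_0\ge1$ with $a_j\le C_04^j\theta$ on $S'$. If $C_0\theta>1$, the claim follows from $|\xi|\le3/2$.

Otherwise let $J$ be the largest integer with $C_04^J\theta\le1$. Then $4^J\le2^Lq\le2^L$, and $0<a_j\le1/4$ for $j<J$. Lemma 3.1 applies with $D_J=0$ and gives $\xi\le C2^{-J}\le C'\theta^{1/2}$. ■

The limit theorems need the distribution of the terms in (5) at two nearby points. Let $h\to0$, and let the second point be

$$\tilde s=\log(e^s+h)\quad\text{(absolute step)},\qquad\text{or}\qquad \tilde s=s+h\quad\text{(relative step)}.$$

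Set $w(s)=e^{-s}$ in the first case and $w(s)=1$ in the second. For any function $F$ write $\tilde F(s)=F(\tilde s)$ and $\Delta F=\tilde F-F$. Also let $\mathbf e(x)=e^{2\pi ix}$.

**Lemma 3.3** *Fix $J$, and let $G$ and $g$ be continuous functions.*

*(a) If $k$ and $\tilde k$ are integers with $k+\tilde k\ne0$, then*

$$\mathrm E\big[G(s,D_J,\tilde D_J)\,\mathbf e(k\Phi_J+\tilde k\tilde\Phi_J)\big]\to0.$$

*For absolute steps with $h/q\to\infty$, this holds whenever $(k,\tilde k)\neq(0,0)$.*

*(b) If $\theta\to\infty$, then $d(a_0),\dots,d(a_{J-1})$ are asymptotically independent fair bits, independent of $s$.*

*(c) For either kind of step,*

$$\mathrm E\big[g(s)(\Delta D_J)^2\big]=\tfrac12\sum_{j<J}4^{-j}\,\mathrm E\big[g(s)\,\|4^j\cdot2\theta h\,s\,w(s)\|\big]+o(1).$$

*Proof.* We use the following standard principle. If $\lambda\to\infty$ and $\psi/\lambda$ converges in $C^2(S)$ to a nonconstant analytic function $\psi_0$, then $\mathrm E[\chi\,\mathbf e(\psi)]\to0$ for every integrable $\chi$. To see this, approximate $\chi$ by smooth functions supported away from the endpoints and the zeros of $\psi_0'$, and integrate by parts.

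Taylor expansion gives these limits in $C^2(S)$ for fixed $j$:

$$q\nu,\ q\tilde\nu\to s,\qquad \frac{a_j}{\theta},\ \frac{\tilde a_j}{\theta}\to4^js^2,\qquad \frac{q\Delta\nu}{h}\to w,\qquad \frac{\Delta a_j}{\theta h}\to 4^j\cdot2sw.$$

By passing to subsequences we may assume that $\theta$ and $\theta h$ converge in $[0,\infty]$.

(a) The integrand is $H\,\mathbf e(k\nu+\tilde k\tilde\nu)$, where $H$ is a fixed bounded function of $s$ and of the numbers $\{a_j\},\{\tilde a_j\}$. It is continuous except where one of these numbers is $0$ or $\frac12$.

If $\theta$ has a finite limit, then the fractional parts and their first digits converge for almost every $s$. Thus $H$ converges in mean, and the principle applies with $\lambda=1/q$ or $\lambda=h/q$.

If $\theta\to\infty$, the principle shows that each $a_j$ and $\tilde a_j$ is asymptotically uniform modulo 1. We can then approximate $H$ in mean by trigonometric polynomials in these variables, with coefficients continuous in $s$. It remains to treat the phases

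$$\psi=k\nu+\tilde k\tilde\nu+\sum_{j<J}(l_ja_j+\tilde l_j\tilde a_j)$$

with fixed integers $l_j,\tilde l_j$. If $k+\tilde k\ne0$, then $q\psi\to(k+\tilde k)s$ because $q\theta\to0$, and the principle applies. Otherwise $\psi=\psi_1+\psi_2$, where

$$\psi_1=\tilde k\Delta\nu+\sum\tilde l_j\Delta a_j,\qquad \psi_2=\sum(l_j+\tilde l_j)a_j,$$

and $q\psi_1/h\to\tilde ke^{-s}$. This settles the case $\psi_2=0$.

If $\psi_2\neq0$, then $\delta\psi_2$ is a fixed entire function of $2^{-L}s$, so $\delta2^{mL}\psi_2\to cs^m$ for some $m\ge2$ and $c\ne0$. Take $\lambda=\max(h/q,\,2^{-mL}/\delta)$. Every subsequential limit of $\psi/\lambda$ is a nontrivial combination of $e^{-s}$ and $s^m$, and hence is nonconstant.

(b) The square wave $r=1-2d$ has only odd frequencies. A nonempty sum $\sum l_j4^j$ with distinct indices $j$ and odd coefficients $l_j$ is never zero. Approximating $r$ by its Fejér sums and applying the principle with $\lambda=\theta$, we obtain $\mathrm E[g\prod_{j\in A}r(a_j)]\to0$ for every nonempty set $A$ of indices. This proves (b).

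(c) If $\theta h\to0$, then both sides tend to zero, the left side by (3). Otherwise $\theta\to\infty$. Expand the square of

$$\Delta D_J=-\sum_{j<J}2^{-j-2}\big(r(\tilde a_j)-r(a_j)\big).$$

Products with different indices contribute $o(1)$, as in (b). In $r(a_j)r(\tilde a_j)$ only pairs of opposite frequencies survive. They sum to the autocorrelation of $r$ at $\Delta a_j$, which is $1-4\|\Delta a_j\|$. Hence

$$\mathrm E[g(\Delta D_J)^2]=\tfrac12\sum_{j<J}4^{-j}\,\mathrm E\big[g\|\Delta a_j\|\big]+o(1).$$

If $\theta h$ is bounded, then $\Delta a_j-4^j\cdot2\theta hsw\to0$ uniformly. If $\theta h\to\infty$, then both quantities are asymptotically uniform modulo 1 and independent of $s$, because $sw$ is not constant. In either case (c) follows. ■

**Theorem 3.4** *Let $t$ be uniform on $I$, let $L\to\infty$ and $p-L\to\infty$, and let $U$ and $U'$ be uniform on $[0,1]$, with $t,U,U'$ independent. Then, in distribution and jointly with $t$,*

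$$\frac{f(t)-t^2}{2qt^2}\ \longrightarrow\ \begin{cases}U'-U&\text{if }L-p/2\to-\infty,\\[2pt] Z(\theta\log^2t)-U&\text{if }L-p/2\text{ is constant},\\[2pt] -U&\text{if }L-p/2\to+\infty.\end{cases}$$

*Proof.* Fix $J$. By (5), the left side differs in mean from $D_J-\{\Phi_J\}$ by $O(2^{-J})+o(1)$. Lemma 3.3(a) and Weyl's criterion show that $\{\Phi_J\}$ is asymptotically uniform and independent of $(s,D_J)$.

In the first case Lemma 3.3(b) gives the limit law of $D_J$. In the second case $d(a_j)\to d(4^j\theta s^2)$ for almost every $s$. In the third case $D_J$ is eventually zero. Now let $J\to\infty$. ■

At the transition the scaled noise has limiting conditional mean $Z(\theta\log^2t)-\frac12$, a nowhere differentiable function of $t$. Independent uniform rounding errors would give conditional mean zero and variance $(\frac43+\frac13)/12=5/36$. The true conditional variances are $1/6$, $1/12$, and $1/12$, so that model is wrong in all three cases.

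The transition has a practical meaning. Briggs's formula $2^L(y_L-1)$ for $\log t$ (see [2]) balances truncation and rounding errors when $\theta\asymp1$. Its error is $q(n-\nu)+(q\nu-s)$, and $n-\nu=B_J-\{\Phi_J\}$ under the conditions for (5). For constant $\theta$ the same proof shows that this error, divided by $q$, converges in distribution to

$$\tfrac12\theta s^2+\sum_{j\ge0}2^{-j-1}\{4^j\theta s^2\}-U.$$

Several ingredients of Theorem 3.4 are known. Higham [4] discusses the extreme case, usually attributed to Kahan, in which $L$ is so large that $t$ is lost. Square roots of numbers near 1 are known to come close to rounding ties; see [7]. Systematic rounding errors were reported as early as [6], and Fourier arguments for the whiteness of a single quantizer are standard [3, 13]. We know of no earlier limit law for this program, or of a description of its transition at $L=p/2$.

## 4 Estimating the Derivative

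We first consider a step that is the same for all base points. The sawtooth in (5) decorrelates over distances larger than $q$, while the digit function decorrelates only over distances larger than $1/\theta=2^Lq$. The noise level seen by a difference therefore depends on the step.

**Theorem 4.1** *Under the assumptions of Theorem 3.4, if $h\to0$ and $h/q\to\infty$, then*

$$\mathrm E[\mathcal E(h)]\sim h^2+2\frac{\varepsilon_h^2}{h^2},\qquad\text{where}\qquad \varepsilon_h^2=\frac{q^2}{3}\,\mathrm E\left[t^4\left(1+3\,T\Big(\frac{2\theta h\log t}{t}\Big)\right)\right].$$

*Proof.* The error of the difference quotient is $h+(2q/h)\Delta(t^2\zeta)$. Since $t^2\zeta$ is bounded and $t$ is uniform, $\mathrm E[\Delta(t^2\zeta)]=O(h)$. Also, $\Delta(t^2\zeta)=t^2\Delta\xi+O(h+q)$. Thus

$$\mathrm E[\mathcal E(h)]=h^2+O(qh)+\frac{4q^2}{h^2}\Big(\mathrm E[t^4(\Delta\xi)^2]+O(h+q)\Big). \tag{6}$$

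Fix $J$ and apply (5) at both points. By Lemma 3.3(a), the pair $(\{\Phi_J\},\{\tilde\Phi_J\})$ is asymptotically uniform on the unit square and independent of $(s,D_J,\tilde D_J)$. Hence

$$\mathrm E[t^4(\Delta\xi)^2]=\mathrm E\big[t^4\big(\tfrac16+(\Delta D_J)^2\big)\big]+O(2^{-J})+o(1).$$

Apply Lemma 3.3(c), let $J\to\infty$, and substitute in (6). ■

**Corollary 4.2** *Under the assumptions of Theorem 3.4, set*

$$\varepsilon_*^2=\begin{cases}\frac23q^2\,\mathrm E[t^4]&\text{if }L-p/3\to-\infty,\\[2pt] \frac13q^2\,\mathrm E[t^4]&\text{if }L-p/3\to+\infty.\end{cases}$$

*In both cases $\inf_{0<h\le1}\mathrm E[\mathcal E(h)]\sim2^{3/2}\varepsilon_*$, and this value is attained asymptotically at $h=8^{1/4}(\varepsilon_*/2)^{1/2}$.*

*Proof.* The step $q^{1/2}$ has mean squared error $O(q)$, so we need only consider steps that do as well. The mean of the error is $h+O(q)$, and thus such steps satisfy $h=O(q^{1/2})$. We claim that $h/q\to\infty$.

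If $h/q\to0$ along a subsequence, then $f(t+h)=f(t)$ with probability tending to one, because $f$ has $O(1/q)$ jumps. If $h/q\to c\in(0,\infty)$, then $\theta h\to0$. For fixed $J$, the differences $\Delta B_J$ and $\Delta D_J$ then tend to zero in probability, while $\Delta\nu\to c/t$. Formula (5) gives $\|\Delta\xi\|\to\|c/t\|$ in probability, and we can apply (6). In both cases $\mathrm E[\mathcal E(h)]$ stays away from zero, which proves the claim.

Theorem 4.1 now forces $h\asymp q^{1/2}$, so that $\theta h\asymp(8^L\delta)^{-1/2}$. If $L-p/3\to+\infty$, the term containing $T$ tends to zero. If $L-p/3\to-\infty$, then $T$ can be replaced by its mean $1/3$. Hence $\varepsilon_h\sim\varepsilon_*$ whenever $h\asymp q^{1/2}$, and the result follows by minimizing $h^2+2\varepsilon_*^2/h^2$. ■

The step in Corollary 4.2 is the parameter $h_M$ of [10] for $f''=2$ and noise level $\varepsilon_*$. Thus that choice is asymptotically optimal among constant steps, provided that the noise is measured at the scale of the step. The scale matters. If $L-p/3\to+\infty$ and $L-p/2\to-\infty$, then the variance of $f(t)-t^2$ on $I$ is asymptotically $2\varepsilon_*^2$, and half of it cancels in the difference. Other work on estimating the noise or calibrating the step [8, 9, 12] starts from a noise bound or a stochastic model, whereas here the noise level is derived from the arithmetic.

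## 5 Relative Difference Parameters

We now take $h=\eta t$ with $0<\eta\le1$, so that $\tilde s=s+\sigma$ with $\sigma=\log(1+\eta)$. If $\sigma$ is a multiple of $q$, the sawtooth nearly cancels. The cancellation is limited by the roughness of its phase $B_J$. We measure what remains by

$$V(\sigma)=\int_S(\Delta\xi)^2\,ds.$$

Cover $S$ by consecutive intervals of length $q$, which we call *cells*.

**Lemma 5.1** *Let $J\le L/2$, and let $Q$ be a cell such that no break point of level less than $J$ is within $2q$ of $Q$ or $Q+\sigma$. If $s_0\in Q$ and $\varphi=\|\Delta\Phi_J(s_0)\|$, then*

$$\frac1q\int_Q(\Delta\xi)^2ds=\big(\Delta D_J(s_0)\big)^2+\varphi(1-\varphi)+O(2^{-J}).$$

*Proof.* The function $D_J$ is constant on $Q$. By (4) and (5), outside a fraction $O(2^{-J})$ of $Q$,

$$\xi(s)=D_J(s_0)-\big\{\Phi_J(s_0)+(s-s_0)/q\big\}+O(2^{-J}).$$

The analogous formula holds for $\tilde\xi$. Over a period, the function $v\mapsto\{v+y\}-\{v\}$ has mean zero and mean square $\|y\|(1-\|y\|)$. Since $\xi$ is bounded, the result follows. ■

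**Lemma 5.2** *Set $K=\sigma/q$ and $x=\theta\sigma=K2^{-L}$.*

*(a) If $K$ is a positive integer, then $V(\sigma)\le Cx^{1/2}$.*

*(b) If $\sigma\to0$ and $\liminf K>0$, then $\liminf V(\sigma)/\min(1,x^{1/2})>0$.*

*Proof.* (a) We may assume that $x\le1$. Let $J_0$ be the largest integer with $4^{J_0}x\le1$. Then $J_0\le L/2$ because $K\ge1$. Assign to each cell $Q$ the largest $J\le J_0$ such that no break point of level less than $J$ is within $2q$ of the convex hull of $Q\cup(Q+\sigma)$.

On such a cell $\Delta D_J=0$, and (4) gives

$$\Delta\Phi_J=K+O(2^Jx)=K+O(2^{-J}).$$

By Lemma 5.1, the mean of $(\Delta\xi)^2$ on the cell is $O(2^{-J})$. The cells assigned $J$ have total length $O(4^Jx)$. This follows from (3) if $J<J_0$, and from $4^{J_0}x>1/4$ if $J=J_0$. Hence

$$V(\sigma)\le C\sum_{J\le J_0}2^Jx\le C'x^{1/2}.$$

(b) By passing to subsequences, we may assume that $x$ is bounded away from zero or that $x\to0$. In the first case fix $J\ge1$. The cells excluded from Lemma 5.1 have total length $o(1)$. That lemma and Lemma 3.3(c) give

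$$V(\sigma)\ge\tfrac12\int_S\|2xs\|\,ds-O(2^{-J})-o(1).$$

The integral is bounded away from zero, so the claim follows on choosing $J$ large.

Now let $x\to0$. We first show that $\Delta\Phi_J$ cannot stay close to the integers. All jumps of $\{a_j\}$ are downward, so $a_j'\asymp4^j\theta$ and (3) give

$$\Delta\{a_j\}\le C\min(1,4^jx),\qquad \int_S|\Delta\{a_j\}|\,ds\le C\min(1,4^jx).$$

Moreover, $\sum_j2^{-j}\min(1,4^jx)=O(x^{1/2})$ and $0\le\Delta\nu-K\le Cx$. Hence there is a constant $C_1\ge1$, independent of $J\le L/2$, with two properties:

1. On at least half of $S$ we have $|\Delta\Phi_J-K|\le C_1x^{1/2}$, by Markov's inequality.
2. If $i<J$, $4^ix\le1$, and $a_i$ takes an integer value on $(s,s+\sigma]$, then $\Delta\Phi_J(s)-K\le C_1x^{1/2}-2^{-i-1}$.

Choose $i$ with $4C_1x^{1/2}\le2^{-i-1}<8C_1x^{1/2}$, and let $J>i$. Since $a_i'\asymp1/\sigma$ and $\sigma\to0$, property 2 applies on a set whose measure is bounded below by a positive constant. Remove the set, of measure $O(x)$, on which $a_0$ takes an integer value on $(s,s+\sigma]$. On the remainder $\Delta B_J\ge-\frac12$, and therefore

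$$-\tfrac12\le\Delta\Phi_J-K\le-3C_1x^{1/2}.$$

If $\|K\|\le2C_1x^{1/2}$ we use this set, and otherwise we use the set in property 1. In either case,

$$\|\Delta\Phi_J\|\ge x^{1/2}\quad\text{on a subset of }S\text{ of measure at least }c, \tag{7}$$

where $c>0$ depends only on $I$.

Choose $J$ with $\gamma x^{1/2}/2<2^{-J}\le\gamma x^{1/2}$, where the constant $\gamma$ is so small that $J>i$ and the error term in Lemma 5.1 is at most $x^{1/2}/4$. Then

$$4^J2^{-L}\le4/(\gamma^2K).$$

Thus, if $K$ exceeds a constant $K_0$, we have $J\le L/2$, and by (3) the cells excluded from Lemma 5.1 have total length at most $c/4$. The remaining cells that lie in $S$ and meet the set in (7) have total length at least $c/2$. On each of them the mean of $(\Delta\xi)^2$ is at least $x^{1/2}/4$. Hence $V(\sigma)\ge cx^{1/2}/8$.

Finally, if $K$ stays bounded, apply the case just proved to the left half $S_0$ of $S$ and the step $m\sigma$, with $m$ a sufficiently large fixed integer. The triangle inequality gives

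$$\int_{S_0}\big(\xi(s+m\sigma)-\xi(s)\big)^2ds\le m^2V(\sigma),$$

and this completes the proof. ■

**Theorem 5.3** *Let $t$ be uniform on $I$. If $L$ and $p-L$ are sufficiently large, then*

$$\inf_{0<\eta\le1}\mathrm E[\mathcal E(\eta t)]\ \asymp\ \begin{cases}q&\text{if }L\le p/3,\\[2pt] q^{4/7}\delta^{2/7}&\text{if }p/3\le L\le4p/5,\\[2pt] q^2&\text{if }L\ge4p/5.\end{cases}$$

*For $L\ge p/3$ this order is attained by $\eta=e^{Kq}-1$ with $K=\lceil(\delta/q^5)^{1/7}\rceil$.*

*Proof.* The difference $f(t+\eta t)-f(t)$ is a nonnegative constant on each of $O(1/q)$ intervals that partition $I$. On each interval the error has the form $b/t-2t$ with $b\ge0$, so its slope is at most $-2$. Its square therefore has integral at least $\ell^3/3$ over an interval of length $\ell$. By convexity, $\mathrm E[\mathcal E(\eta t)]\ge cq^2$ for all $\eta$.

Next, the error divided by $t$ is

$$\eta+\frac{2q}{\eta}\big((1+\eta)^2\tilde\zeta-\zeta\big)=\eta+\frac{2q}{\eta}\Delta\zeta+O(q).$$

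We have $\eta\asymp\sigma$, $|\Delta\zeta|\asymp|\Delta\xi|$, and $\int_S\Delta\zeta\,ds=O(\sigma)$. Squaring, integrating, and using the lower bound $cq^2$, we obtain

$$\mathrm E[\mathcal E(\eta t)]\asymp q^2+\sigma^2+\frac{q^2V(\sigma)}{\sigma^2}. \tag{8}$$

Let $\sigma_*=(q^2\delta)^{1/7}$, which is the solution of $\sigma^2=q^2(\theta\sigma)^{1/2}/\sigma^2$. The choice $\sigma=q^{1/2}$ makes (8) at most $Cq$. By Lemma 5.2(a), the choice $\sigma=q\lceil\sigma_*/q\rceil$ makes it at most $C(q^2+\sigma_*^2)$. The infimum is therefore at most a constant multiple of

$$M=q^2+\min(q,\sigma_*^2).$$

Suppose that the matching lower bound fails. Then $\mathrm E[\mathcal E(\eta t)]=o(M)$ along a sequence with $L\to\infty$ and $p-L\to\infty$, and (8) gives $\sigma\to0$. Also $\liminf\sigma/q>0$, since otherwise the computed difference would vanish with probability tending to one along a subsequence. Lemma 5.2(b) now shows that, for positive constants $c$ and $c'$,

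$$\sigma^2+\frac{q^2V(\sigma)}{\sigma^2}\ge\sigma^2+c\,\frac{q^2\min\big(1,(\theta\sigma)^{1/2}\big)}{\sigma^2}\ge c'\min(q,\sigma_*^2).$$

Together with (8), this is a contradiction. Thus the infimum has order $M$.

The three cases follow because $\sigma_*^2\le q$ is equivalent to $L\ge(p-1)/3$, and $\sigma_*\le q$ is equivalent to $L\ge4(p-1)/5$. ■

The noise level has order $q$ in every case, so (1) would exclude a root mean squared error of order smaller than $q^{1/2}$, even for steps that depend on $t$. Theorem 5.3 shows that for relative steps this prediction has the right order exactly when $L-p/3$ is bounded above. At $L=p/2$ the best root mean squared error has order $q^{4/7}$. For $L\ge4p/5$, two evaluations give the derivative to the same order of accuracy as the function.

## 6 The Double Precision Example

We report no new experiments, but Lemma 3.1 can be evaluated by hand for the example in [10]. There $p=53$ and $L=30$, so that $q=2^{-22}$ and $\theta=2^{-8}$.

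Let $1.999\le t\le2.001$ and take $J=8$. At all points within $2q$ of $\log t$,

$$0.479<4^{4-j}a_j<0.482,\qquad 0\le j\le7.$$

Hence there are no break points of these levels, and the digits $d(a_j)$ are $0,0,0,0,0,1,1,1$. Thus $D_8=7/256$, and Lemma 3.1 gives

$$-\frac{249.5}{256}-2^{-22}\le\xi\le\frac{8.5}{256}+2^{-22}.$$

For every $t$ in this interval it follows that

$$-18.7\cdot10^{-7}\le f(t)-t^2\le0.64\cdot10^{-7}.$$

These bounds explain the underestimation reported in [10], and they agree with the largest error reported there, $18\cdot10^{-7}$.

The remaining comparisons use asymptotic formulas at finite precision and are only indicative. The short-range noise level in Theorem 4.1 is $qt^2/\sqrt3\approx5.5\cdot10^{-7}$ at $t=2$, while the estimate in [10] is $4.9\cdot10^{-7}$. The example lies in the middle range of Theorem 5.3, with $\sigma_*\approx7\cdot10^{-5}$. Apart from constants, which we have not determined, the relative step in that theorem reduces the mean squared error by the factor $q/\sigma_*^2=2^{38/7}\approx43$.
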